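# CONVERGENCE OF THE K-STEP ARNOLDI METHOD WITH EXACT SHIFTS IS UNDECIDABLE IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted Arnoldi method keeps $k$ Ritz values and uses $p$ others as shifts. No criterion is known that characterizes its convergence on nonsymmetric matrices. We show that in exact arithmetic no computable criterion exists. For every $k,p\ge1$ there is one real matrix, with algebraic entries and simple positive eigenvalues, on which the iteration started from $e_1+2^{-x}e_2$ simulates a universal counter machine with input $x$. If the machine halts, the iteration finds the $k$ wanted eigenpairs exactly. Otherwise its residuals stay bounded away from zero. The matrix is specially constructed, and nothing is claimed about rounding errors or random starting vectors. Fixed storage alone does not prevent a small residual: for every matrix of norm at most one, $m$ applications of one random complex shift give an expected squared residual of at most $3k/(m+1)$, although without control over which eigenvalues are approximated.

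**Key words:** Arnoldi method, implicit restarting, exact shifts, polynomial filter, undecidability.

**AMS subject classification:** 65F15, 03D35

## 1. Introduction.

A few eigenvalues of a large nonsymmetric matrix are usually computed with Sorensen's implicitly restarted Arnoldi method [13] or with the mathematically equivalent Krylov–Schur method [14]. An Arnoldi factorization of length $k$ is extended by $p$ steps and then compressed again by a polynomial filter of degree $p$. The standard roots for the filter are the $p$ unwanted Ritz values, known as exact shifts.

Two convergence theorems were proved in [13]. The first allows a general matrix but requires fixed shifts. The second allows exact shifts but requires a symmetric matrix, along with a technical hypothesis later removed by Aishima [1]. The case for which the method was designed, exact shifts on a nonsymmetric matrix, was left open. Later work has given error bounds in terms of the accumulated filter [3], sufficient conditions in special cases [6], and examples of failure [8]. It has not given a test that decides from the data whether the iteration converges, or a general bound on the number of restarts when it does.

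We show that no computable test and no computable bound exist. This holds in exact arithmetic for every fixed $k$ and $p$. It holds even for a single matrix with simple positive eigenvalues, when only one entry of the starting vector varies. The eigenvalues themselves are computable, so the difficulty belongs to the iteration.

Section 2 states the result. Section 3 expresses a counter machine as a sequence of shifts applied to three diagonal matrices. Section 4 constructs inner products in which prescribed shifts become the unwanted Ritz values, and Section 5 assembles the matrix. Section 6 shows that a random complex shift drives the residual to zero in mean square for every matrix, with fixed storage.

Several of the ideas have antecedents. In Embree's examples [8], an exact shift hits the wanted eigenvalue and deletes its eigenvector. In our nonconvergent runs no shift is ever an eigenvalue. Duintjer Tebbens and Meurant [7] prescribed the Ritz values of the Arnoldi process, and Vecharynski and Langou [15] prescribed the residual norms in the initial cycles of restarted GMRES. Section 4 uses the same freedom as they do, namely that the inner products with a new Krylov vector may be chosen at will. Their constructions end when the number of steps reaches the order of the matrix. Here one matrix must control infinitely many restarts, with branching. Simulating a machine to prove that a dynamical question is undecidable is a standard method for piecewise affine maps [4, 10, 12]. Convergence of Newton's method is undecidable in the real-number model [5], whereas our result concerns ordinary computation with an integer input.

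## 2. The Exact Shift Iteration.

Let $\mathcal P_j$ denote the real polynomials of degree less than $j$, and let $\mathcal K_j(A,v)=\{f(A)v:f\in\mathcal P_j\}$. If this space has dimension $j$, the Arnoldi process gives $AV=VH+re_j^T$. We call the characteristic polynomial of $H$ the *Ritz polynomial of order $j$*. It is the unique monic $\chi$ of degree $j$ with

$$\chi(A)v\perp\mathcal K_j(A,v)\tag{2.1}$$

[13, Theorem 2.7]. Applying shifts $\mu_1,\dots,\mu_p$ implicitly produces the $k$-step factorization whose starting vector is a multiple of $\prod_i(A-\mu_iI)v$ [13, Section 3]. Put $\ell=k+p$. In exact arithmetic the method is therefore as follows.

**ALGORITHM 2.2.** Repeat:

(1) If $\mathcal K_\ell(A,v)$ is invariant, stop and return the $k$ largest eigenvalues of $A$ on this space, with their eigenvectors.

(2) Let $\mu_1,\dots,\mu_p$ be the $p$ smallest roots of the Ritz polynomial of order $\ell$.

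(3) Replace $v$ by $\prod_i(A-\mu_iI)v$ and normalize.

Size may be measured by real part or by modulus. The two rules agree in our examples.

A *two-counter machine* is a finite program acting on integers $x_1,x_2\ge0$. An increment instruction adds one to some $x_\alpha$ and jumps to a given instruction. A decrement instruction jumps to one instruction if $x_\alpha=0$, and otherwise subtracts one from $x_\alpha$ and jumps to another. There is one halt instruction. On input $x$ the machine starts with $(x_1,x_2)=(x,0)$. By Minsky's theorem [11, Chapter 14], there is such a machine for which the set of halting inputs is undecidable.

**THEOREM 2.3.** *Let $k,p\ge1$ and let a two-counter machine be given. There are a number $\tau>0$ and a real matrix $A$, with algebraic entries and simple positive eigenvalues, that have the following property. For an integer $x\ge0$, run Algorithm 2.2 in exact arithmetic from $v=e_1+2^{-x}e_2$. At every restart the Ritz values are real and positive, and the shifts are strictly smaller than the retained values. Moreover:*

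*(a) If the machine halts on input $x$, the algorithm stops and returns the $k$ largest eigenvalues of $A$ and their eigenvectors.*

*(b) Otherwise the algorithm never stops. Every iterate $v$ has a nonzero component along every eigenvector, and $\|Au-\theta u\|\ge\tau$ for all $\theta\in\mathbf C$ and all unit vectors $u$ in the complex span of $\mathcal K_\ell(A,v)$.*

**COROLLARY 2.4.** *For every $k,p\ge1$ there are such $A$ and $\tau$ for which each of the following questions about $x$ is undecidable. Stopping is counted as reaching residual zero.*

*(i) Does the residual of the $k$-step factorization tend to zero?*

*(ii) Does its norm ever fall below a fixed tolerance in $(0,\tau]$?*

*(iii) Does the retained subspace converge to the wanted invariant subspace?*

*No computable function of $x$ bounds the number of restarts needed to meet the tolerance in the convergent cases.*

*Proof.* Apply Theorem 2.3 to Minsky's machine. The residual norm of a factorization is at least that of each of its Ritz pairs, so in case (b) it is at least $\tau$. Thus each answer is yes exactly when the machine halts. Given a computable bound, one could decide halting by performing that many restarts in algebraic arithmetic. □

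## 3. A Counter Machine Driven by Shifts.

In this section the shifts are chosen by the machine. We call them *labels*, to distinguish them from the shifts of Algorithm 2.2.

Put $\kappa_0=0$, $\kappa_1=1$, $\kappa_2=-1$. The counters are represented by real weights with $|c_\alpha|=2^{-x_\alpha}$ for $\alpha=1,2$, and we set $c_0=1$. We replace the machine by a directed graph. Each vertex $\nu$ carries a number $h_\nu$, and traversing an edge out of $\nu$ has the effect

$$c_\alpha\leftarrow(1-\kappa_\alpha/h_\nu)\,c_\alpha .\tag{3.1}$$

Given $\gamma_1,\gamma_2>0$, the quadratic with values $-\gamma_2,\,1,\,-\gamma_1$ at $-1,\,0,\,1$ equals $(1-y/h)(1-y/h')$ with $-1<h<0<h'<1$. A path of two vertices can therefore multiply $|c_1|$ and $|c_2|$ by any prescribed positive numbers. The graph is built from the following pieces, joined according to the jumps of the program.

- The start is a two-vertex path that leaves $|c_1|$ and $|c_2|$ unchanged.
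- An increment of $x_\alpha$ is a two-vertex path that halves $|c_\alpha|$ and preserves the other modulus.
- A decrement of $x_\alpha$ begins with a *test vertex* having $h=1/2$. Its edge 0 is taken if $|c_\alpha|=1$, and its edge 1 if $|c_\alpha|\le1/2$. Each edge leads to a two-vertex path that restores both moduli. The path after edge 1 also doubles $|c_\alpha|$.
- The halt instruction is a path of three vertices with $h=1,-1,0$. The third vertex, $\omega$, has a loop. A run ends after traversing this loop, to which (3.1) is not applied.

At a vertex that is not a test, call the outgoing edge "edge 0" and add a parallel edge 1 that is never taken. Each edge $e$ now has a sibling $\bar e$ with the same source.

The weights are bounded uniformly over all runs. On arrival at $\omega$ we have $c_1=c_2=0$. A run that does not halt meets only vertices with $h_\nu\notin\{0,1,-1\}$.

Next we realize (3.1) by shifts. Let $E$ be the number of edges. For each edge $e$, take an index $a_e$ and a set $T_e$ of $E+k+2$ indices, all disjoint. Let $\mathcal I$ consist of all these indices, and let $Z$ be a further set of $k$ indices. Choose distinct rationals $\xi_i$ for $i\in\mathcal I\cup Z$, with the $k$ largest indexed by $Z$, and put $Q(y)=\prod_i(y-\xi_i)$. For small $\delta>0$, let $y_i(h)$ be the root of $Q-\delta h$ near $\xi_i$. Define

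$$B_\alpha=\operatorname{diag}\big(y_i(\kappa_\alpha)\big)_{i\in\mathcal I},\qquad \sigma_\nu(y)=\prod_{f\text{ not leaving }\nu}\big(y-y_{a_f}(h_\nu)\big).$$

Then $Q(B_\alpha)=\delta\kappa_\alpha I$. The eigenvalues of $B_0,B_1,B_2$ are all distinct, and they are smaller than the $\xi_i$ with $i\in Z$.

To an edge $e$ from $\nu$ to $\nu'$ attach the following list of labels:

(L1) $y_i(h_\nu)$, first for $i=a_{\bar e}$, then for all $i\in\bigcup_{f\ne e}T_f$, and then for $i=a_e$;

(L2) $y_i(h_\nu)$ for $i\in Z$ (these are omitted if $\nu=\omega$), followed by the roots of $\sigma_{\nu'}$;

(L3) $y_i(h_\nu)$ for $i\in T_e$, ending with an index $t_e$.

Subdivide the edge into *arcs*, one for each label. The vertices and the subdivision points are called *states*. The *last state* of an edge is the source of its last arc. The two arcs leaving a vertex are numbered like its edges, and their labels differ. The single arc leaving a subdivision point is its arc 0. We write $q^+$ for the successor of $q$ along arc 0.

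For a subdivision point $q$, let $\sigma_q$ be $\sigma_\nu$ times the product of $y-b$ over the labels $b$ passed since $\nu$. For an arc from $q$ to $q'$ with label $b$, on an edge out of $\nu$, we then have

$$(y-b)\sigma_q=\begin{cases}\sigma_{q'}&\text{if $q$ is not last},\\ (Q-\delta h_\nu)\,\sigma_{q'}&\text{if $q$ is last and }\nu\ne\omega,\\ \sigma_\omega\prod_{i\in\mathcal I}(y-\xi_i)&\text{if $q$ is last and }\nu=\omega.\end{cases}\tag{3.2}$$

Put $s_{q,\alpha}=\sigma_q(B_\alpha)(1,\dots,1)^T$. By (3.2), multiplication by the matrices $B_\alpha-bI$ carries the triple $(c_\alpha s_{q,\alpha})_{\alpha=0,1,2}$ to a nonzero multiple of the next triple of the run. The only exception is the last arc of a halting run, which we call the *final arc*.

There are more states than dimensions, so the vectors $s_{q,\alpha}$ are linearly dependent. The labels were ordered so that bilinear forms can nevertheless separate the states.

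**LEMMA 3.3.** *If $\delta$ is small enough, then for each $\alpha$ the matrices $s_{q,\alpha}s_{q,\alpha}^T$ and $s_{q,\alpha}s_{q^+,\alpha}^T$, taken over all states $q$, are linearly independent.*

*Proof.* By continuity it suffices to treat $\delta=0$. Then $B_\alpha=\Xi=\operatorname{diag}(\xi_i)_{i\in\mathcal I}$, and we drop $\alpha$. Let $T=\bigcup_fT_f$. If $e$ leaves $\nu$, the support of $s_\nu$ is $\{a_e,a_{\bar e}\}\cup T$. Along $e$, the labels (L1) remove one index at a time until $T_e$ is left. The labels (L2) preserve this support, and the labels (L3) reduce it to $\{t_e\}$ at the last state.

Write a linear relation as $\sum_qs_qw_q^T=0$, where $w_q$ is a combination of $s_q$ and $s_{q^+}$. If $q$ is not last, then $w_q=L_q(\Xi)s_q$ with $L_q\in\mathcal P_2$, and $L_q=0$ forces both coefficients to vanish. Such a term is confined to the rows and columns in the support of $s_q$. The term of the last state of $e$ is confined to row $t_e$.

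We use the following observation. Let $q_0,\dots,q_J$ be consecutive states on an edge, none of them last, so that $s_{q_j}=f_j(\Xi)s_{q_0}$ with $\deg f_j=j$. Let $a$ lie in the support of $s_{q_J}$, and let $S$ consist of at least $J+2$ indices in the support of $s_{q_0}$. Suppose that no other term contributes to the entries $(i,a)$ and $(a,i)$ for $i\in S$. Then every $L_{q_j}$ vanishes.

Indeed, the entries $(i,a)$ show that $\sum_jL_{q_j}(\xi_a)f_j(\xi_a)f_j(y)$ has more than $J$ roots. Hence $L_{q_j}=\gamma_j(y-\xi_a)$ for some constants $\gamma_j$. The entries $(a,i)$ then show that $(y-\xi_a)\sum_j\gamma_jf_j(\xi_a)f_j(y)$ has more than $J+1$ roots, so all $\gamma_j=0$.

Now eliminate the terms in the following order, completing each stage for all edges.

1. Only the vertex $\nu$ contributes to the entries $(a_e,a_{\bar e})$ and $(a_{\bar e},a_e)$. Thus $L_\nu$ has two roots and vanishes.
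2. Apply the observation to the remaining states whose support contains $a_e$. Here $J=|T|-|T_e|$ and $a=a_e$, and $S$ is $T$ with the $E$ indices $t_f$ removed.
3. Let $e$ end at $\nu'$, and let $f$ leave $\nu'$. The entry $(t_e,a_f)$ shows that the coefficient of $s_qs_{q^+}^T$ vanishes for the last state $q$ of $e$. All remaining terms of $e$ now lie in the block $T_e\times T_e$.
4. Apply the observation to the states with support $T_e$. Here $J\le k+E-2$, $S=T_e$, and $a$ is the first index in (L3).
5. Apply it with $J=0$ to each following state that is not last, in turn. Take for $S$ its support and for $a$ the next index to be removed.

Only the matrices $s_qs_q^T$ of the last states remain, and they occupy distinct diagonal entries. □

Fix such a $\delta$, and let $o$ be the starting state. For later convenience, multiply all the vectors $s_{q,1}$ by one constant so that

$$\|s_{o,1}\|^2=\|s_{o,0}\|^2+\|s_{o,2}\|^2.\tag{3.4}$$

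## 4. Prescribing the Ritz Polynomials.

We shall find a polynomial $P$ of large degree $n$ and take $A$ so that $P(A)$ acts as $B_\alpha$ on its $\alpha$-th block. One label $b$ then corresponds to $n$ shifts, the roots of $P-b$. The task is to choose inner products in which Algorithm 2.2 selects exactly these shifts.

By Lemma 3.3 there are symmetric bilinear forms $\Lambda_{q,\alpha}$ on $\mathbf R^{\mathcal I}$ such that $\Lambda_{q,\alpha}(s_{q',\alpha},s_{q',\alpha})$ is 1 for $q'=q$ and 0 otherwise. If $q$ is a vertex that tests $x_\alpha$, put $\rho_{q,0}=K$ and $\rho_{q,\alpha}=-K$. Let all other $\rho_{q,\alpha}$ be zero. Given symmetric bilinear forms $G_q,\Delta_q$ on $\mathcal P_n$, define forms on $\mathcal P_n\otimes\mathbf R^{\mathcal I}$ by

$$\mathcal G_\alpha=G_o\otimes I+\sum_q\Big(\|s_{q,\alpha}\|^2(G_q-G_o)+\rho_{q,\alpha}\Delta_q\Big)\otimes\Lambda_{q,\alpha}.\tag{4.1}$$

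Then the form $(f,g)\mapsto\sum_\alpha c_\alpha^2\,\mathcal G_\alpha(f\otimes s_{q,\alpha},\,g\otimes s_{q,\alpha})$ is a positive multiple of

$$G_q+t\Delta_q,\qquad t=\frac{\sum_\alpha c_\alpha^2\rho_{q,\alpha}}{\sum_\alpha c_\alpha^2\|s_{q,\alpha}\|^2}.\tag{4.2}$$

At a test of $x_\alpha$ the numerator is $K(1-c_\alpha^2)$. Hence $t=0$ whenever a run takes arc 0. We fix $K$ so large that $t\ge1$ whenever it takes arc 1.

Once the roots of $P-b$ have been ordered as $\mu_1,\dots,\mu_n$ for an arc with label $b$, we write $\Psi_D=\prod_{i\le D}(z-\mu_i)$. Let $\mathcal F\subset\mathcal P_n$ be the sum over all arcs of the spaces $\Psi_{n-\ell}\mathcal P_\ell$.

**LEMMA 4.3.** *One can choose a real polynomial $P$, with positive leading coefficient and degree $n>2\ell$ divisible by $p$, an ordering of the roots for each arc, and forms $G_q,\Delta_q$, so that the following hold.*

*(a) Let $y$ be a label, an eigenvalue of some $B_\alpha$, or one of the $\xi_i$. Then $P-y$ has simple real roots, $\ell$ of them in $(0,1)$ and the rest greater than 1. In each ordering the roots in $(0,1)$ come last, in increasing order.*

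*(b) Each state has numbers $1<\mu_q^0<\mu_q^1<2$ such that its arc $i$, if present, has $\mu_1=\mu_q^i$. Under $G_q+t\Delta_q$, for any real $t$, the polynomial $(z-2)^j$ is orthogonal to $\mathcal P_j$ for $j\le k$, and*
$$(z-\mu_q^0-t)(z-\mu_q^1)(z-2)^{k-1}\ \perp\ \mathcal P_{k+1}.$$

*(c) Take an arc leaving $q$, and let $1\le D<n-\ell$ with $D\equiv1\pmod p$. There is a monic $\chi$ of degree $\ell$ whose roots are $\mu_{D+1},\dots,\mu_{D+p}$ and $k$ real numbers larger than all of these, such that $\Psi_D\chi\perp\Psi_D\mathcal P_\ell$ under $G_q$. For arc 1 this orthogonality also holds under $\Delta_q$.*

*(d) $\mathcal F\cap\mathcal P_{k+2}=\{0\}$, and $\mathcal F\perp\mathcal P_{k+2}$ under every $G_q$ and $\Delta_q$.*

*(e) The three forms $\mathcal G_\alpha$ are positive definite.*

*Proof.* For $D<\ell$, the spaces $\Psi_D\mathcal P_\ell$ of two arcs leaving one vertex intersect, so their shifts cannot be prescribed independently. We therefore choose the forms first in low degrees, accept the shifts they produce, and fit $P$ to those shifts.

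*Step 1: the forms on $\mathcal P_{2\ell}$.* Choose the numbers $\mu_q^i$ all distinct. For each $q$ we choose monic polynomials $\phi_j$ of degree $j$, for $0\le j<2\ell$. We let $G_q$ make them orthogonal, with squared norms $N_j=R^{3^j}$, where $R$ will be large. Take
$$\phi_j=(z-2)^j\quad(j\le k),\qquad \phi_{k+1}=(z-\mu_q^0)(z-\mu_q^1)(z-2)^{k-1}.$$
The polynomials $\phi_{D+\ell}$ with $1\le D<\ell$ and $D\equiv1\pmod p$ are chosen next, independently of $R$. All other $\phi_j$ equal $z^j$.

Write $[\,\cdot\,]$ for the polynomial part of a rational function. We define *provisional* shifts on each arc, beginning with $\mu_1=\mu_q^i$. Given the first $D$ of them, the next $p$ are the smallest roots of $[\phi_{D+\ell}/\Psi_D]$. Let $\Psi_D^i$ refer to the provisional shifts of arc $i$. With $\pi(w)=\prod_{i=1}^\ell(w-i)$, put
$$\phi_{D+\ell}(z)=\Psi_D^0(z)\,\Theta^\ell\pi(z/\Theta).$$
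For arc 0 the quotient has roots $\Theta,2\Theta,\dots,\ell\Theta$.

If there is an arc 1, then $\Psi_D^0\neq\Psi_D^1$, so $\Psi_D^0/\Psi_D^1=1+\gamma z^{-j}+\cdots$ with $\gamma\ne0$ and $1\le j\le D$. Hence
$$\Theta^{-\ell}[\phi_{D+\ell}/\Psi_D^1](\Theta w)=\pi(w)+\gamma\Theta^{-j}[\pi(w)/w^j]+O(\Theta^{-j-1}).$$
At a root $w=i$ of $\pi$, the value of $[\pi(w)/w^j]$ is the coefficient of $w^{j-1}$ in $\pi(w)/(w-i)$. This coefficient is nonzero because the roots are positive. For large $\Theta$, the quotient for arc 1 therefore has simple real roots of the form $(i+o(1))\Theta$, none equal to a root for arc 0. We take $\Theta$ successively larger for each $q$ and $D$. All provisional shifts on all arcs are then distinct and greater than 1.

The *actual* shifts are defined by the same recursion, with the quotient replaced by the monic $\chi$ of degree $\ell$ for which $\Psi_D\chi\perp\Psi_D\mathcal P_\ell$ under $G_q$. We show by induction that they tend to the provisional shifts as $R\to\infty$.

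The polynomial $\Psi_D\chi$ has least norm among the monic multiples of $\Psi_D$ of degree $D+\ell$. One such multiple is $\Psi_D[\phi_{D+\ell}/\Psi_D]$. It differs from $\phi_{D+\ell}$ by a bounded element of $\mathcal P_D$, so its squared norm is $N_{D+\ell}+O(N_{D-1})$. The coefficients of $\phi_D,\dots,\phi_{D+\ell-1}$ in $\Psi_D\chi$ must therefore tend to zero. Dividing by $\Psi_D$ and taking polynomial parts gives $\chi-[\phi_{D+\ell}/\Psi_D]\to0$, which completes the induction. For large $R$, then, each $\chi$ has simple real roots, and the actual shifts are distinct and greater than 1.

Define the entries $\Delta_q(z^i,z^j)$, $i\le j$, column by column, using the actual shifts. They are zero except in two cases. First,$$\Delta_q(f,z^{k+1})=G_q\big(f,(z-\mu_q^1)(z-2)^{k-1}\big),\qquad f\in\mathcal P_{k+1},$$
which gives (b). Second, if $q$ has an arc 1 and $j=D+\ell$ is as above, then with the polynomials of that arc we set
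$$\Delta_q(f,z^j)=\Delta_q(f,\,z^j-\Psi_D\chi),\qquad f\in\Psi_D\mathcal P_\ell,\tag{4.4}$$
and $\Delta_q(f,z^j)=0$ on the complement $\mathcal P_D$. The right side of (4.4) involves only earlier columns. This gives (c) for $D<\ell$.

The polynomials involved stay bounded as $R\to\infty$, so all entries of $\Delta_q$ are $O(N_k)$. With $N_{-1}=0$, we thus have for $i\le j<2\ell$
$$G_q(z^i,z^j)=N_j\delta_{ij}+O(N_{j-1}),\qquad\Delta_q(z^i,z^j)=O(N_{j-1}).$$
The $(i,j)$ block of $\mathcal G_\alpha$ is consequently $N_j\delta_{ij}I+o(\sqrt{N_iN_j})$. Fix $R$ so large that all the preceding statements hold and each $\mathcal G_\alpha$ is positive definite on $\mathcal P_{2\ell}\otimes\mathbf R^{\mathcal I}$.

*Step 2: the polynomial $P$.* Let $r$ be the number of distinct labels. Take a large multiple $n\ge(2r+4)\ell$ of $p$. Let $P_0$ be monic of degree $n$ with simple roots, consisting of the shifts from Step 1, $\ell$ points in $(0,1)$, and further points greater than 1. Let $P_1\in\mathcal P_n$ take, at each shift from Step 1, the label of its arc as value. Put $P=P_0/\epsilon+P_1$.

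For small $\epsilon>0$, the roots of the finitely many polynomials $P-y$ in (a) are real, simple and close to those of $P_0$. The shifts from Step 1 are exact roots of the appropriate $P-b$. On each arc, put these shifts first, the roots in $(0,1)$ last in increasing order, and the others in between. This gives (a).

We need a degree estimate. Let $b_1,\dots,b_s$ be distinct labels, and let $U_i$ be a divisor of $P-b_i$ of degree $d$, where $d\ge\ell$ and $sd\le n$. If $g_1,\dots,g_s\in\mathcal P_\ell$ are not all zero, then
$$\deg\sum_i g_i\frac{P-b_i}{U_i}\ \ge\ n-sd.\tag{4.5}$$
To see this, write the sum as $P\sum g_i/U_i-\sum b_ig_i/U_i$. The $U_i$ are pairwise coprime, so $\sum g_i/U_i$ is a nonzero fraction with denominator of degree at most $sd$. The second sum vanishes at infinity. This proves (4.5).

The polynomial $\Psi_{n-\ell}$ depends only on the label. Taking $d=\ell$ and $s=r$ therefore gives $\mathcal F\cap\mathcal P_{n-r\ell}=\{0\}$, and in particular $\mathcal F\cap\mathcal P_{k+2}=\{0\}$.

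*Step 3: the remaining columns.* For $D\ge\ell$ in (c), take $\chi=(z-\Theta)^k\prod_{i=1}^p(z-\mu_{D+i})$, with $\Theta$ now larger than all shifts. For $j=2\ell,\dots,n-1$ in turn, we choose the functionals $G_q(\cdot,z^j)$ and $\Delta_q(\cdot,z^j)$ on $\mathcal P_j$. They must meet two requirements.

First, if $j=D+\ell$ with $D\equiv1\pmod p$, then (c) prescribes their values on at most two spaces $\Psi_D\mathcal P_\ell$, as in (4.4). The sum of these spaces is direct, because the two polynomials $\Psi_D$ are coprime and $D\ge\ell$.

Second, on reaching $j=n-r\ell$, we extend $G_q(g,\cdot)$ and $\Delta_q(g,\cdot)$, for $g$ in a basis of $\mathcal P_{k+2}$, from $\mathcal P_{n-r\ell}$ to $\mathcal P_n$ so that they vanish on $\mathcal F$. This is possible by Step 2, and it secures (d). It prescribes all the remaining columns on $\mathcal P_{k+2}$.

The two requirements are compatible. If $j=D+\ell\ge n-r\ell$, then $d=n-D$ satisfies $\ell<d\le(r+1)\ell$. By (4.5), a nonzero element in the sum of the spaces $\Psi_D\mathcal P_\ell$ has degree at least $n-2d\ge2\ell\ge k+2$. It therefore lies outside $\mathcal P_{k+2}$.

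Finally, set $\Delta_q(z^j,z^j)=0$ and $G_q(z^j,z^j)=N_j$ for all $q$, with $N_j$ a new parameter. The new diagonal block of each $\mathcal G_\alpha$ is $N_jI$. Taking $N_j$ large preserves positive definiteness, which gives (e). □

## 5. The Undecidability Result.

We now assemble the matrix. Let $\mathcal V_\alpha=\mathcal P_n\otimes\mathbf R^{\mathcal I}$. On its $i$-th copy of $\mathcal P_n$, let $A$ act as multiplication by $z$ modulo $P-y_i(\kappa_\alpha)$. Then
$$f(A)(1\otimes u)=f\otimes u\quad(f\in\mathcal P_n),\qquad P(A)(1\otimes u)=1\otimes B_\alpha u .$$
On a further space $\mathcal Y=\mathbf R^Z$, let $A=\operatorname{diag}(\lambda_i)$, where $\lambda_i$ is the largest root of $P-\xi_i$.

By Lemma 4.3(a), $A$ has simple positive eigenvalues on $\mathcal V=\mathcal V_0\oplus\mathcal Y\oplus\mathcal V_1\oplus\mathcal V_2$. The largest root of $P-y$ increases with $y$, so the $\lambda_i$ are the $k$ largest eigenvalues. Thus $\mathcal Y$ is the wanted invariant subspace.

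Put $\hat s_q=\big(1\otimes s_{q,0},\,(\sigma_q(\xi_i))_{i\in Z}\big)\in\mathcal V_0\oplus\mathcal Y$. A run at state $q$ with weights $c_1,c_2$ is represented by
$$s=(\hat s_q,\ c_1(1\otimes s_{q,1}),\ c_2(1\otimes s_{q,2})).$$
If the run next takes an arc with label $b$, put $s'=(P(A)-bI)s$. By (3.2), $s'$ is a nonzero multiple of the next representing vector, unless the arc is final. For the final arc, $s'$ lies in $\mathcal Y$ and has $k$ nonzero coordinates.

**LEMMA 5.1.** *There is an inner product on $\mathcal V$ with the following properties.*

*(a) The spaces $\mathcal V_0\oplus\mathcal Y$, $\mathcal V_1$, $\mathcal V_2$ are mutually orthogonal, and $A$ is self-adjoint on $\mathcal Y$.*

*(b) At each state of a run, the form $\langle f(A)s,g(A)s\rangle$ on $\mathcal P_n$ is a positive multiple of the form (4.2).*

*(c) On each arc of a run, $f(A)s\perp g(A)s'$ for all $f\in\mathcal F$ and $g\in\mathcal P_{k+2}$.*

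*Proof.* Use $\mathcal G_1$ and $\mathcal G_2$ on $\mathcal V_1$ and $\mathcal V_2$, and extend $\mathcal G_0$ by zero to $\mathcal V_0\oplus\mathcal Y$. Their orthogonal sum satisfies (b). It satisfies (c) by Lemma 4.3(d) and (4.1). However, it is degenerate on $\mathcal Y$, so we perturb it.

Let $q_*$ be the source of the final arc. The map $f\mapsto f\otimes s_{q_*,0}$ is injective on $\mathcal P_n$. Hence there is a linear map $J:\mathcal V_0\to\mathcal Y$ whose graph contains $f(A)\hat s_{q_*}$ for all $f\in\mathcal P_n$. Let $L$ be the symmetric form associated with $\|y-Ju\|^2$, for $(u,y)\in\mathcal V_0\oplus\mathcal Y$. We cancel its unwanted contributions with symmetric forms on $\mathcal V_0$, extended by zero.

Put $L_q(f,g)=L(f(A)\hat s_q,g(A)\hat s_q)$ and $C_1=-\sum_qL_q\otimes\Lambda_{q,0}$. Then $L+C_1$ vanishes on all pairs
$$\big(f(A)\hat s_q,\ g(A)\hat s_q\big),\qquad f,g\in\mathcal P_n.\tag{5.2}$$
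Let $R_q(f,g)$ be its value on the pair
$$\big(f(A)\hat s_q,\ g(A)\hat s_{q^+}\big),\qquad f\in\mathcal F,\ g\in\mathcal P_{k+2}.\tag{5.3}$$
Since $\mathcal F\cap\mathcal P_{k+2}=\{0\}$, we can extend $R_q$ to a bilinear form on $\mathcal P_n$ that vanishes whenever its first argument is in $\mathcal P_{k+2}$.

Lemma 3.3 provides a bilinear form $\Lambda_q'$ that equals 1 on $(s_{q,0},s_{q^+,0})$ and 0 on every other pair occurring in that lemma for $\alpha=0$. Define the symmetric form
$$C_2(f\otimes u,g\otimes u')=-\sum_q\big(R_q(f,g)\Lambda_q'(u,u')+R_q(g,f)\Lambda_q'(u',u)\big).$$
It vanishes on the pairs (5.2) and equals $-R_q(f,g)$ on the pairs (5.3). So $L+C_1+C_2$ vanishes on both kinds of pair.

On $\mathcal V_0\oplus\mathcal Y$ use $\mathcal G_0+\eta(C_1+C_2+L)$. For small $\eta>0$, the form $\mathcal G_0+\eta(C_1+C_2)$ is positive definite on $\mathcal V_0$, so the whole form is positive definite. On $\mathcal Y$ it is $\eta$ times the standard inner product, which gives (a).

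Property (b) is preserved, and so is (c) on every arc 0 that is not final. The successor of $\hat s_q$ along an arc 1 lies in the span of $\hat s_q$ and $\hat s_{q^+}$, so (c) is preserved there too. On the final arc, $g(A)s'$ lies in $\mathcal Y$ and $f(A)s$ lies in the graph of $J$, and these two spaces are orthogonal. □

**LEMMA 5.4.** *Suppose that a run, represented by $s$, next takes an arc with roots $\mu_1,\dots,\mu_n$. Let $v=\Psi_D(A)s$, where $1\le D\le n$ and $D\equiv1\pmod p$, and put $d=n-D$. In the inner product of Lemma 5.1, one pass through Algorithm 2.2 acts as follows, up to normalization.*

*(a) If the arc is final and $d\le p$, the algorithm stops and returns the wanted eigenpairs.*

*(b) Otherwise, if $d\ge p$, it replaces $v$ by $\Psi_{D+p}(A)s$.*

*(c) In the remaining case $d=p-1$, it replaces $v$ by $(A-\mu_1'I)s'$, where $\mu_1'$ is the first root on the next arc of the run.*

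*In (b) and (c) the Ritz values are real and positive, and the selection is strict.*

*Proof.* Let $U=\prod_{i>D}(z-\mu_i)$, so that $U(A)v$ is a nonzero multiple of $s'$.

If the arc is not final, $s'$ has a component $1\otimes u\ne0$ in $\mathcal V_0$. The minimal polynomials of $s'$ and $v$ then have degree at least $n>\ell$, so the algorithm does not stop. If the arc is final, $s_{q_*,0}$ is an eigenvector of $B_0$ for the label of that arc. The minimal polynomial of $v$ is then $U\prod_{i\in Z}(z-\lambda_i)$, of degree $d+k$. The algorithm stops exactly when $d\le p$, and in that event $\mathcal K_\ell(A,v)\supset\mathcal Y$. This proves (a).

Suppose now that the algorithm does not stop. Let $d>\ell$. By Lemma 5.1(b), the polynomial $\chi$ of Lemma 4.3(c) satisfies (2.1): on arc 0 we have $t=0$, and on arc 1 the orthogonality holds for both $G_q$ and $\Delta_q$. The shifts are therefore $\mu_{D+1},\dots,\mu_{D+p}$.

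Let $d\le\ell$, and put $j=\ell-d\le k+1$. Division by $U$ shows that
$$\mathcal K_\ell(A,v)=\{f(A)s:f\in\Psi_D\mathcal P_d\}+\mathcal K_j(A,s').$$
Let $\phi$ be the Ritz polynomial of order $j$ for $s'$, with $\phi=1$ if $j=0$. The vector $\phi(A)s'$ is orthogonal to the second summand by definition. It is orthogonal to the first by Lemma 5.1(c), because $\Psi_D\mathcal P_d\subset\mathcal F$. Hence the Ritz polynomial of order $\ell$ for $v$ is $U\phi$.

The roots of $U$ lie in $(0,1)$ and are listed in increasing order. The roots of $\phi$ are real and greater than 1. For the final arc, this is because $A$ is self-adjoint on $\mathcal Y$ with eigenvalues greater than 1. For any other arc, it follows from Lemmas 5.1(b) and 4.3(b) at the next state $q'$. This proves (b).

If $d=p-1$, then $j=k+1$. The shifts are the roots of $U$ together with the smallest root of
$$\phi=(z-\mu_{q'}^0-t)(z-\mu_{q'}^1)(z-2)^{k-1},$$
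where $t$ is evaluated at $q'$. That root is simple. It is $\mu_{q'}^0$ when $t=0$ and $\mu_{q'}^1$ when $t\ge1$. By the choice of $K$ after (4.2), it is the first root on the arc that the run takes. This proves (c). □

*Proof of Theorem 2.3.* Let $s$ represent the starting state $o$ with $(c_1,c_2)=(2^{-x},1)$, and let $v=(A-\mu_o^0I)s$. Then $v=u_1+2^{-x}u_2$, where $u_1\in\mathcal V_0\oplus\mathcal Y\oplus\mathcal V_2$ and $u_2\in\mathcal V_1$ do not depend on $x$. These two vectors are orthogonal. They have equal length by (3.4) and (4.1), since the perturbation vanishes on the pairs (5.2). Express $A$ in an orthonormal basis that begins with their normalizations. Then $v$ is a multiple of $e_1+2^{-x}e_2$.

All free parameters in the construction can be taken rational. The other quantities come from solving linear and polynomial equations, so the entries of $A$ can be taken to be real algebraic numbers.

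By Lemma 5.4 and induction, the algorithm follows the run arc by arc. If the machine halts, the run reaches the final arc, and (a) follows.

Suppose the machine does not halt. Then each iterate is a multiple of a vector $\Psi_D(A)s$ on an arc that is not final. There are finitely many choices of arc and $D$, and $(c_1,c_2)$ lies in a compact square independent of $x$. For every point of that square, the $\mathcal V_0$ component forces the minimal polynomial of this vector to have degree greater than $\ell$. Its space $\mathcal K_\ell$ therefore depends continuously on $(c_1,c_2)$ and contains no eigenvector. Compactness gives the uniform bound $\tau>0$.

Finally, each eigenvalue $\lambda$ of $A$ satisfies $Q(P(\lambda))\in\{0,\pm\delta\}$. The roots $b$ of $\sigma_o$, and the labels $b$ met in a nonhalting run, satisfy $Q(b)\notin\{0,\pm\delta\}$. So the initial $s$ has a nonzero component along every eigenvector, and neither $\mu_o^0$ nor any later shift is an eigenvalue. This proves (b). □

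## 6. A Convergence Result for a Random Shift.

Theorem 2.3 concerns the rule for choosing shifts. With another rule, the same implicit updating scheme admits a bound that involves neither the spectrum nor the order of the matrix. Banks, Garza-Vargas and Srivastava [2] obtained a much faster rate for the full QR iteration, with a strategy that depends on a bound for the eigenvector condition number. The argument below rests on the classical relation between the area and the degree of a projective curve [9].

**THEOREM 6.1.** *Let $A$ be any complex matrix with $\|A\|\le1$, and suppose that $W=(v,Av,\dots,A^{k-1}v)$ has rank $k$. Draw one shift $\mu\in\mathbf C$ with density $(3/\pi)(1+|\mu|)^{-4}$. Let $r^{(m)}$ be the residual of the $k$-step factorization after $m$ applications of $\mu$ in exact arithmetic. Then*
$$\mathbf E\,\|r^{(m)}\|^2\le\frac{3k}{m+1}.$$

*Proof.* Put $X=(A-\mu I)^{m+1}W$ and $u(\mu)=\log\det(X^HX)$. For $\mu$ outside the spectrum, let $\Pi$ be the orthogonal projector onto the range of $X$, and let $C=(I-\Pi)(A-\mu I)^{-1}\Pi$. The derivative of $X$ is $X'=-(m+1)(A-\mu I)^{-1}X$, so
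$$\partial_\mu\partial_{\bar\mu}u=\operatorname{trace}\big((X^HX)^{-1}X'^H(I-\Pi)X'\big)=(m+1)^2\|C\|_F^2 .$$

By the Cauchy–Binet formula, $e^u$ is a sum of squared moduli of polynomials of degree at most $k(m+1)$. Thus $u$ is subharmonic, and $u\le2k(m+1)\log|\mu|+O(1)$ at infinity. Jensen's formula bounds the area integral of $\partial_\mu\partial_{\bar\mu}u$ by $\pi k(m+1)$. Hence
$$\int_{\mathbf C}\|C\|^2\le\frac{\pi k}{m+1}.$$

Let $\Pi_0$ be the orthogonal projector onto the range of $(A-\mu I)^mW$. Since $(A-\mu I)\Pi_0=\Pi(A-\mu I)\Pi_0$, we have $(I-\Pi)\Pi_0=C(A-\mu I)\Pi_0$. Orthogonal projectors of equal rank satisfy $\|(I-\Pi_0)\Pi\|=\|(I-\Pi)\Pi_0\|$. Therefore
$$\|r^{(m)}\|=\|(I-\Pi_0)\Pi(A-\mu I)\Pi_0\|\le(1+|\mu|)^2\|C\|.$$
Squaring and integrating against the density completes the proof. □

Because $v$ is arbitrary, this shift can serve as a safeguard. Alternate any finite number of exact shift restarts with $\lceil6k/\mathrm{tol}^2\rceil$ applications of a freshly drawn $\mu$. By Markov's inequality, a residual below $\mathrm{tol}$, or an invariant subspace, is reached within $j$ rounds with probability at least $1-2^{-j}$. The resulting subspace is invariant for a matrix within $\mathrm{tol}$ of $A$. The theorem does not say that it is the wanted one.

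## 7. Conclusions.

The convergence theory begun in [13] cannot be completed by a computable necessary and sufficient condition for exact shifts on general matrices. This remains true for matrices similar to symmetric positive definite ones, even when all Ritz values are real and the selection is never tied. Any computable sufficient condition must miss some convergent cases.

The result has definite limits. It concerns exact arithmetic and fixed $k$ and $p$. The construction gives no useful control over the order of $A$, its eigenvector condition number, or the ratio $\tau/\|A\|$. We have not shown that a nonconvergent run survives a perturbation of the starting vector. We leave open whether convergence is decidable for normal matrices, and whether one can decide convergence from almost every starting vector.
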